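# Active Sets Against Spatial Subdivision: An Exponential Separation in Reverse Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** A reverse convex programming (RCP) problem can be solved either by enumerating active sets of constraints or by subdividing the space of its variables. It is proven that the first approach can be exponentially more efficient than the second. An explicit piecewise-linear RCP problem with $n$ variables, a concave cost, a unique minimizer and polynomially bounded data is constructed. It has only $\binom{n+1}{2}$ active sets, and enumeration solves it in polynomial time. Yet any method that covers the feasible set with polytopes in the space of these variables, and underestimates the cost by a convex function on each, needs $2^{\Omega(n^{1/10})}$ linear inequalities to reach an optimality gap of 1. This remains true if the feasible part of every cell is relaxed to its exact convex hull, and it gives a bound of the same form on the number of cells in any convex partition of the initial box. The problem has two more inequality constraints than degrees of freedom, which is the least possible surplus for such an example with a compact feasible set. A separate bound of $2^{\Omega(n^{1/4})}$ is proven for rectangular branching on its factorable reformulation with termwise convexification.

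**Keywords** Reverse convex programming · Active-set methods · Spatial branch-and-bound · Outer approximation · Lower bounds

## 1 Introduction

This paper concerns reverse convex programming (RCP) problems of the form

$$
\begin{array}{ll}
\underset{x\in\mathbb R^n}{\text{minimize}} & f(x)\\
\text{subject to} & g_i(x)\le 0,\quad i=1,\dots,n_g,\\
& Cx=d,
\end{array}\tag{1}
$$

with feasible set $F$, under three assumptions:

A1. The functions $f$ and $g_i$ are finite and concave on $\mathbb R^n$.

A2. The matrix $C$ has full row rank $n_C<n$.

A3. The set $F$ is nonempty and lies in a known box $X$.

The number $\kappa=n_g-(n-n_C)$ will be called the *excess* of the problem.

Most deterministic methods for (1) are spatial. Concavity cuts, outer approximation, and rectangular, simplicial and conical branch-and-bound all cover $F$ with simple regions and bound the cost on each [6, 11, 17]. Ueing [18] took a different route, solving one convex problem for each set of $n-n_C$ constraints. Hillestad and Jacobsen [10] developed the underlying theory and showed that $\operatorname{conv}F$ is a polytope. Bunin [1] made Ueing's method the basis of a general framework for global optimization. His argument was that the number of active sets, $\binom{n_g}{\kappa}$, can be a milder obstacle than the dimension.

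The evidence offered in [1] is a family with $n+1$ active sets, but that family is also solved by a single cutting plane (Example 1). It therefore leaves open the main question about the approach: *can active-set enumeration do something that well-chosen branching and cutting cannot?* The following results show that it can.

- There are explicit problems of excess two, solved by enumeration in polynomial time, for which every *spatial certificate* of a fixed optimality gap has size $2^{\Omega(n^{1/10})}$ (Theorem 1). Such a certificate consists of polytopes in the space of the problem variables, with a convex underestimator of the cost on each. No restriction is placed on their shape or overlap, or on the convex relaxation of the constraints.
- The number of cells in any convex partition of the initial box that certifies this gap obeys a bound of the same form (Corollary 1). The separation also persists for smooth functions (Corollary 2).
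- Excess two is the threshold, since every problem of smaller excess has an exact spatial certificate of size at most $2n+1$ (Proposition 3).
- If auxiliary variables are introduced for the nonlinear terms and their arguments, rectangular branch-and-bound with termwise convexification still needs $2^{\Omega(n^{1/4})}$ boxes (Theorem 2).

The closest earlier results belong to integer programming. Jeroslow [12] gave easy problems that are hard for branching on variables. Lower bounds for general split disjunctions are due to Dadush and Tiwari [2], Dey, Dubey and Molinaro [3], and Gläser and Pfetsch [8]. Kaibel and Weltge [13] proved exponential lower bounds for a single polyhedral relaxation without additional variables. In continuous optimization, the cluster effect [5] accounts for the many boxes needed near a minimizer, and Pirani [15] counts the cuts needed for uniform approximation. The present bound has a different origin, as it comes entirely from points that are far from optimal. I am not aware of an earlier superpolynomial separation between Ueing's method and unrestricted convex subdivision.

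Three known ideas enter the proof. Random restriction is taken from circuit complexity [7]. Fixing unusually frequent coordinates until none is left is taken from communication complexity [9]. The weakness of sparse inequalities was studied by Dey, Molinaro and Wang [4]. The new work lies in constructing a problem of excess two to which these ideas apply, and in handling arbitrary real coefficients and arbitrarily thin cells.

Section 2 formalizes the two approaches, and Section 3 constructs the problems. Section 4 proves the main lower bound, Section 5 treats the factorable reformulation, and Section 6 discusses the limits of the results.

## 2 Two Ways of Proving Global Optimality

### 2.1 Active-Set Enumeration

For a set $I$ of constraint indices, define the convex set

$$
F_I=\{x:\ Cx=d,\ g_i(x)\ge0\ \ \forall i\in I\}.
$$

The next statement is the principle of [1, 10, 18]. It is proven here with lexicographic tie-breaking, so that neither differentiability nor regularity is needed.

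**Proposition 1 (The Reverse Problem)** *Let $x^*$ minimize the vector $(f(x),x_1,\dots,x_n)$ lexicographically over $F$. There is a set $I$ of $n-n_C$ constraints, all active at $x^*$, such that $x^*$ maximizes the same vector lexicographically over $F_I$.*

*Proof* Let $c$ be a supergradient of $f$ at $x^*$, and let $a_i$ be a supergradient of each active $g_i$. Put

$$
D=\{\delta:\ C\delta=0,\ a_i^T\delta\le0\text{ for all active }i\}.
$$

For $\delta\in D$ and small $t>0$, the point $x^*+t\delta$ is feasible and costs at most $f(x^*)+tc^T\delta$. Hence $(c^T\delta,\delta)$ is lexicographically nonnegative on $D$.

Since $D$ is finitely generated, the functional $c+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T$ is nonnegative on $D$ for all small $\varepsilon>0$. By the theorems of Farkas and Carathéodory, it is already nonnegative on the cone $D_I$ defined by $C\delta=0$ and by some set $I$ of at most $n-n_C$ active constraints. One set $I$ serves for a sequence $\varepsilon\to0$, so $(c^T\delta,\delta)$ is lexicographically nonnegative on $D_I$. In particular $D_I$ contains no line, which forces $|I|=n-n_C$.

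If $x\in F_I$, then $a_i^T(x-x^*)\ge g_i(x)\ge0$ for $i\in I$. Thus $\delta=x^*-x$ lies in $D_I$, and the claim follows from $f(x)\le f(x^*)-c^T\delta$. □

*Active-set enumeration* computes the lexicographic maximizer over $F_I\cap X$ for each of the $\binom{n_g}{\kappa}$ sets $I$, and returns the best of those that are feasible. Each set requires at most $n+1$ convex problems.

### 2.2 Spatial Certificates

**Definition 1 (Spatial Certificate)** A spatial certificate for the lower bound $\gamma$ is a finite list of triples $(R_j,K_j,\phi_j)$ such that:

(a) each *cell* $R_j\subset\mathbb R^n$ is a nonempty polytope, given by linear inequalities;

(b) the sets $K_j\subseteq R_j$ are convex and together cover $F$;

(c) each $\phi_j$ is convex on $R_j$, with $\phi_j\le f$ on $R_j$ and $\phi_j\ge\gamma$ on $K_j$.

Its *size* is the total number of inequalities describing the cells, an equation being counted as two.

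Nothing is charged for $K_j$, for $\phi_j$, or for finding the certificate. One may take $\phi_j$ to be the convex envelope of $f$ on $R_j$, and $K_j$ to be $\operatorname{conv}(F\cap R_j)$.

The usual spatial operations produce such triples:

- A leaf of a branch-and-bound tree gives its cell, its relaxation and its underestimator.
- A range reduction based on the incumbent gives the cell before reduction, with the discarded part of its relaxation as $K_j$.
- A concavity cut, or a fathomed cone, gives a simplex on which $f\ge\gamma$, with $\phi_j$ constant.
- Outer approximation gives its final polytope, again with $\phi_j$ constant.

Operations that remove only infeasible points merely shrink later cells. Suppose a run has $T$ steps, counting branchings, cuts and bound updates, and each step creates polynomially many cells and inequalities. The run then yields a certificate of size polynomial in $T$ and $n$.

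The sets $K_j$ and the functions $\phi_j$ can be eliminated at little cost.

**Lemma 1 (Reduction to a Union of Polytopes)** *Given a spatial certificate for $\gamma$ and a number $\gamma'<\gamma$, one can add at most one inequality to each cell so that the cells still cover $F$ and $f>\gamma'$ on all of them.*

*Proof* Cells with $K_j=\varnothing$ may be dropped. For any other cell, let $\psi_j(x)$ be the least value of $\sum_i\lambda_if(p_i)$ over all representations $x=\sum_i\lambda_ip_i$ as a convex combination of the vertices of $R_j$. This function is convex and continuous on $R_j$, and $\phi_j\le\psi_j\le f$.

Therefore $\psi_j\ge\gamma$ on the closure of $K_j$, while $\psi_j\le\gamma'$ on $\operatorname{conv}\{x\in R_j:f(x)\le\gamma'\}$. These two compact convex sets are disjoint. Add a closed half-space that contains the first and misses the second. □

For partitions, it is enough to count the cells. The following observation is standard.

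**Proposition 2 (Cells of a Convex Partition)** *Let a polytope $X$, given by $p$ inequalities, be the union of $T$ closed convex sets whose interiors in $\operatorname{aff}X$ are nonempty and pairwise disjoint. Then each of these sets is a polytope given by fewer than $T+p$ inequalities.*

*Proof* Separate each pair of sets by a hyperplane in $\operatorname{aff}X$. For one of the sets, $R$, let $R'$ be the intersection of $X$ with the $T-1$ resulting half-spaces that contain $R$. A relative interior point of $R'$ belongs to no other set, and so it belongs to $R$. Taking closures gives $R'=R$. □

### 2.3 Problems of Excess One

**Proposition 3 (No Separation Below Excess Two)** *If $\kappa\le1$, then $\operatorname{conv}F$ is a simplex, possibly of lower dimension. Consequently, the optimal value has a spatial certificate of size at most $2n+1$.*

*Proof* Let $p$ be an exposed point of $\operatorname{conv}F$. Apply Proposition 1 to a linear cost whose unique minimizer is $p$. This gives a set $I(p)$ of $n-n_C$ constraints active at $p$, with

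$$
F_{I(p)}\cap\operatorname{conv}F=\{p\}.\tag{2}
$$

Distinct exposed points therefore have distinct sets $I(p)$. They are finite in number, and by Straszewicz's theorem [16, Theorem 18.6] they are the vertices of $\operatorname{conv}F$. It also follows that $\kappa\ge0$, and that $\kappa=0$ allows only one vertex.

If $\kappa=1$, each $I(p)$ omits one index, and different vertices omit different indices. Suppose the vertices are affinely dependent. Radon's theorem then gives two disjoint sets of vertices whose convex hulls share a point $x$. Each $g_i$ vanishes on one of these two sets, so $g_i(x)\ge0$ by concavity. By (2), $x$ equals every vertex, a contradiction.

Finally, a simplex in $\mathbb R^n$ is described by at most $2n+1$ inequalities, and concavity gives $f\ge\min_Ff$ on $\operatorname{conv}F$. □

*Example 1 (A Problem with $n+1$ Active Sets)* Example 6 of [1] minimizes $c^Tx$ subject to $x\ge0$ and $\sum_iw_ix_i^2\ge1$, with $c,w>0$. The inequality $\sum_i\sqrt{w_i}\,x_i\ge1$ is valid for this set. The resulting linear program has the correct value, $\min_ic_i/\sqrt{w_i}$.

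## 3 A Family of RCP Problems with Excess Two

### 3.1 The Problems

For an integer $q\ge1$, take variables $u,v\in\mathbb R^q$ and $y,z\in\mathbb R^{q\times q}$. Write $x=(u,v,y,z)$, so that $n=2q^2+2q$. Rows are indexed by $a$ and columns by $b$. The sum of the entries of $u$ is written $\Sigma u$, and likewise for the other variables. Set $M=6q^6$ and

$$
\Phi(x)=\sum_{b=1}^q\min\Big\{v_b,\ \sum_{a=1}^q\min\{y_{ab},z_{ab}\}\Big\}.
$$

The problem to be studied is

$$
\begin{array}{ll}
\text{minimize} & f(x)=5\Phi(x)-4\Sigma u+(\Sigma y+\Sigma z)/M\\
\text{subject to} & \min\{u_a,v_b\}-y_{ab}\le0\quad\forall a,b,\\
& \min\{u_a,v_b\}-z_{ab}\le0\quad\forall a,b,\\
& u\ge0,\quad v\ge0,\quad \Sigma y+\Sigma z\le M,\\
& \Sigma u=\Sigma v .
\end{array}\tag{3}
$$

**Proposition 4 (Solution by Enumeration)** *Problem (3) satisfies A1–A3 with $X=[0,M]^n$ and has excess two. Its unique minimizer is the origin, with value $0$. Active-set enumeration examines $\binom{n+1}{2}$ sets and solves the problem exactly in polynomial time.*

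*Proof* All the functions are concave, and there are $n+1$ inequalities and one equation. At a feasible point all variables are nonnegative, and

$$
\sum_a\min\{y_{ab},z_{ab}\}\ge\sum_a\min\{u_a,v_b\}\ge\min\{\Sigma u,v_b\}=v_b .
$$

Hence $\Sigma u=\Sigma v\le\Sigma y\le M$, which proves A3. The same inequality gives $\Phi=\Sigma u$, so that $f=\Sigma u+(\Sigma y+\Sigma z)/M$ on $F$. This vanishes only at the origin.

Each reversed constraint $g_i\ge0$ consists of at most two linear inequalities. The hypograph of $f$ has a linear description with one additional variable per minimum. Every reverse problem is thus a lexicographic linear program of polynomial size. □

### 3.2 Test Points

Both lower bounds use the same feasible points. Let $r$ be a positive integer with $r^2\le q$. Fix $r^2$ disjoint *row blocks* in $\{1,\dots,q\}$, each of size $\alpha=\lfloor q/r^2\rfloor$. Fix also $r$ disjoint *column blocks*, each of size $\beta=\lfloor q/r\rfloor$.

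A *selection* $\omega=(A,B)$ consists of a set $A$ with one element from each row block and a set $B$ with one element from each column block. Using indicator vectors, put

$$
u(\omega)=\frac{\mathbf 1_A}{r^2},\qquad v(\omega)=\frac{\mathbf 1_B}{r},\qquad \eta(\omega)=\frac{\mathbf 1_{A\times B}}{r^2}.\tag{4}
$$

Then $\Sigma u=\Sigma v=1$, $\Sigma\eta=r$ and $\eta_{ab}=\min\{u_a,v_b\}$. Any feasible point with these values of $u$ and $v$ costs at least 1.

Once a row or column is known to be selected, $\eta$ is linear along it. Given sets $A_0$ and $B_0$ of rows and columns, define the linear map

$$
\Lambda(u,v)_{ab}=
\begin{cases}
v_b/r & \text{if } a\in A_0,\\
u_a & \text{if } a\notin A_0,\ b\in B_0,\\
0 & \text{otherwise.}
\end{cases}
$$

For every selection with $A_0\subseteq A$ and $B_0\subseteq B$,

$$
\eta(\omega)-\Lambda(u(\omega),v(\omega))=\frac{\mathbf 1_{(A\setminus A_0)\times(B\setminus B_0)}}{r^2}.\tag{5}
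$$

The linear part alone is too small to account for the value of $\Phi$.

**Lemma 2 (Points of Low Cost)** *Let $|A_0|+|B_0|\le r/5$. Let $(u,v)$ be a convex combination of points $(u(\omega),v(\omega))$ with $A_0\subseteq A$ and $B_0\subseteq B$. If $\Sigma y+\Sigma z\le M$ and $\min\{y_{ab},z_{ab}\}\le\Lambda(u,v)_{ab}$ for all $a,b$, then $f(u,v,y,z)\le-2$.*

*Proof* A column $b\in B_0$ contributes at most $v_b=1/r$ to $\Phi$. Any other column contributes at most $|A_0|v_b/r$. Thus $\Phi\le(|B_0|+|A_0|)/r\le1/5$, and $f\le1-4+1$. □

## 4 The Lower Bound for Spatial Certificates

**Theorem 1 (Exponential Separation)** *Let $k=\lfloor q^{1/5}/23\rfloor$. Every spatial certificate for the lower bound $-1$ in Problem (3) has size greater than $2^k/3$. In particular, its size is $2^{\Omega(n^{1/10})}$.*

The proof rests on the fact that either one of $y_{ab}$ and $z_{ab}$ can be inflated without changing their minimum. If this is done at random, every inequality defining a cell becomes insensitive to all but a few entries of $\eta$. Inequalities of that kind cannot detect the sparse matrix (5), and so some cell contains a point of the type in Lemma 2. The main obstacle is that a cell may be very thin, leaving no slack in its inequalities. This is overcome by projecting out a few coordinates.

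*Proof* A nonempty polytope in $\mathbb R^n$ needs at least $n+1$ inequalities, and $n+1>2^k$ when $k\le10$. So assume that $k\ge11$ and that some certificate has size at most $2^k/3$.

Apply Lemma 1 with $\gamma'=-2$, and add the inequality $\Sigma y+\Sigma z\le M$ to every cell. This gives at most $2^k$ polytopes, each with at most $2^k$ inequalities. They cover $F$, and each of them, $P$, satisfies

$$
f>-2\quad\text{and}\quad\Sigma y+\Sigma z\le M\qquad\text{on }P.\tag{6}
$$

The selections of Section 3.2 are used with $r=60k$. Since $q\ge(23k)^5$, one has $r^2\le q$.

**Step 1: listing the projections.** For a set $J$ of coordinates of $(y,z)$, let

$$
P^J=P+\operatorname{span}\{e_i:i\in J\}.
$$

Put $\ell=\lfloor k/\log_2q\rfloor$. The number of sets $J$ with $|J|\le\ell$ is at most $(2q^2+1)^\ell\le q^{3\ell}\le2^{3k}$.

By Farkas' lemma, $P^J$ is described by those nonnegative combinations of the inequalities of $P$ in which the coordinates in $J$ cancel. It suffices to take one combination for each extreme ray of the cone of such multipliers. These rays have distinct supports of size at most $|J|+1$. Hence, for $|J|\le\ell$, the set $P^J$ is described by at most $2^{k(\ell+1)}$ inequalities.

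Fix these descriptions for all $P$ and all $|J|\le\ell$. Write each inequality as $h(x)\ge0$ with $h$ affine, and let $\mathcal H$ be the list of all the functions $h$. Since $\ell\le k/2$ and $k\ge11$,

$$
|\mathcal H|\le2^k\cdot2^{3k}\cdot2^{k(\ell+1)}<2^{k^2}.\tag{7}
$$

**Step 2: choosing signal and noise coordinates.** For $h\in\mathcal H$, give the pair $(a,b)$ a weight equal to the larger of the absolute values of the coefficients of $y_{ab}$ and $z_{ab}$ in $h$. Let $W(h)$ be a set of $k^2$ pairs of largest weight, and let $\theta(h)$ be the smallest weight in $W(h)$.

Independently for each pair, declare one of $y_{ab},z_{ab}$, chosen by a fair coin, to be a *noise* coordinate. The other is a *signal* coordinate. For a given $h$, the probability that no noise coefficient reaches $\theta(h)$ in absolute value is at most $2^{-k^2}$. By (7), the choice can be fixed so that, for every $h\in\mathcal H$:

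(i) some noise coefficient of $h$ has absolute value at least $\theta(h)$;

(ii) the signal coefficient of every pair outside $W(h)$ has absolute value at most $\theta(h)$.

Property (ii) holds for any choice, by the definition of $W(h)$.

Let $Z=[1,1+4q^4]^{q^2}$. For $\zeta\in Z$, let $x(\omega,\zeta)$ be the point with $u=u(\omega)$, $v=v(\omega)$, signal coordinates $\eta(\omega)$ and noise coordinates $\zeta$. It is feasible, because the noise coordinates are at least 1 and $r+q^2(1+4q^4)\le M$.

**Step 3: obtaining slack.** Normalize volume so that $\operatorname{vol}Z=1$, and fix a selection $\omega$. For a polytope $P$ of the cover and a set $J$ of noise coordinates, define the convex set

$$
Q_J=\{\zeta\in Z:\ x(\omega,\zeta)\in P^J\}.
$$

Since the polytopes cover $F$, one can choose $P$ with $\operatorname{vol}Q_\varnothing\ge2^{-k}$. Then choose $J$, among all sets of noise coordinates, to maximize $q^{-|J|}\operatorname{vol}Q_J$. Comparison with $\varnothing$ and with $J\cup\{i\}$ gives

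$$
|J|\le\ell,\qquad \operatorname{vol}Q_J\ge2^{-k},\qquad \operatorname{vol}Q_{J\cup\{i\}}\le q\operatorname{vol}Q_J\quad\text{for every noise coordinate }i.
$$

Call $\zeta\in Q_J$ *deep* if $\zeta\pm qe_i\in Q_J$ for every noise coordinate $i$. Consider a line in direction $e_i$ that meets $Q_J$. Its intersection with $Q_J$ is an interval, and the points of this interval that fail the condition for $i$ have total length at most $2q$. Its intersection with $Z$ has length $4q^4$ and lies entirely in $Q_{J\cup\{i\}}$. The points of $Q_J$ that fail the condition for $i$ therefore have volume at most

$$
\frac{2q}{4q^4}\operatorname{vol}Q_{J\cup\{i\}}\le\frac{\operatorname{vol}Q_J}{2q^2}.
$$

Summing over the $q^2$ noise coordinates shows that the deep points have volume at least $2^{-k-1}$.

Now let $\omega$ vary. There are at most $2^{4k}$ possible pairs $(P,J)$, so one pair is chosen by a fraction at least $2^{-4k}$ of the selections. By averaging over $Z$, some $\zeta$ is deep, with respect to this pair, for a set $\Omega$ containing a fraction at least $2^{-5k-1}\ge2^{-6k}$ of all selections. Fix this $P$, $J$ and $\zeta$.

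Let $\mathcal H_0\subseteq\mathcal H$ be the description of $P^J$. For $h\in\mathcal H_0$ and $\omega\in\Omega$, moving $x(\omega,\zeta)$ by $\pm q$ along any noise coordinate keeps $h$ nonnegative. By (i),

$$
h(x(\omega,\zeta))\ge q\,\theta(h).\tag{8}
$$

**Step 4: removing frequent pairs.** Start with $A_0=B_0=\varnothing$, and call a block *free* if it contains no element of $A_0$ or $B_0$, respectively. Suppose that a row $a$ and a column $b$, both in free blocks, are selected together by more than a fraction $2/(\alpha\beta)$ of $\Omega$. Add $a$ to $A_0$ and $b$ to $B_0$, and keep in $\Omega$ only the selections that contain both. Repeat for as long as possible.

Consider the density of $\Omega$ among the selections with $A_0\subseteq A$ and $B_0\subseteq B$. Each repetition divides the number of such selections by $\alpha\beta$, so it more than doubles the density. There are thus at most $6k$ repetitions, and

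$$
|A_0|+|B_0|\le12k=r/5 .
$$

At the end, $\Omega$ is nonempty. Any given pair $(a,b)$ lies in $(A\setminus A_0)\times(B\setminus B_0)$ for at most a fraction $2/(\alpha\beta)$ of $\Omega$, because this can occur only when $a$ and $b$ belong to free blocks.

**Step 5: finding a point of low cost.** Let $\hat x(u,v)$ be the point with first components $u,v$, signal coordinates $\Lambda(u,v)$ and noise coordinates $\zeta$. It depends affinely on $(u,v)$.

Fix $h\in\mathcal H_0$, and call $\omega\in\Omega$ *good for $h$* if $(A\setminus A_0)\times(B\setminus B_0)$ is disjoint from $W(h)$. The entries of the matrix (5) are nonnegative and sum to at most $r$. For a good $\omega$, property (ii) and (8) therefore give

$$
h\big(\hat x(u(\omega),v(\omega))\big)\ge q\,\theta(h)-r\,\theta(h)\ge0 .
$$

Since $\alpha\beta\ge q^2/(4r^3)$, the fraction of $\Omega$ that is not good for $h$ is at most

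$$
\frac{2k^2}{\alpha\beta}\le\frac{8\cdot60^3\,k^5}{q^2}\le\frac{8\cdot60^3}{23^5\,q}<\frac1{3q}\le\frac1{2q+1}.
$$

Consequently, any $2q+1$ members of $\mathcal H_0$ have a common good selection.

Let $U\subset\mathbb R^{2q}$ be the convex hull of the points $(u(\omega),v(\omega))$, $\omega\in\Omega$. The finitely many sets

$$
\{(u,v)\in U:\ h(\hat x(u,v))\ge0\},\qquad h\in\mathcal H_0,
$$

are convex, and any $2q+1$ of them intersect. By Helly's theorem, there is a point $(\bar u,\bar v)\in U$ with $\hat x(\bar u,\bar v)\in P^J$.

Some point $x'\in P$ therefore differs from $\hat x(\bar u,\bar v)$ only in noise coordinates. Its signal coordinates are $\Lambda(\bar u,\bar v)$, and it satisfies $\Sigma y+\Sigma z\le M$ by (6). Lemma 2 gives $f(x')\le-2$, which contradicts (6). □

**Corollary 1 (Arbitrary Convex Partitions)** *Let $[0,M]^n$, or its section by $\Sigma u=\Sigma v$, be partitioned into $T$ convex sets as in Proposition 2. If some of these sets form the cells of a spatial certificate for the bound $-1$ in Problem (3), then $T=2^{\Omega(n^{1/10})}$.*

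*Proof* The certificate can be written with size at most $T(T+2n+2)$. □

The partition need not come from a tree, and its cells may be chosen with full knowledge of the problem.

**Corollary 2 (Smooth Problems)** *Replace every minimum in (3), including those in $\Phi$, by*

$$
m_\delta(s,t)=\tfrac12\Big(s+t-\sqrt{(s-t)^2+\delta^2}\Big),\qquad\delta=\frac1{16q^2}.
$$

*The result is a smooth RCP problem of excess two, with a compact feasible set and an optimal value in $[-1/2,0]$. Every spatial certificate for the bound $-1$ in this problem has size $2^{\Omega(n^{1/10})}$.*

*Proof* The function $m_\delta$ is smooth, concave and nondecreasing, and it lies between $\min\{s,t\}-\delta/2$ and $\min\{s,t\}$. The replacement therefore enlarges the feasible set and lowers the cost. Any certificate for the new problem is thus also a certificate for (3), and the new optimal value is at most 0.

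At a feasible point of the new problem, $y_{ab}$ and $z_{ab}$ are at least $\min\{u_a,v_b\}-\delta/2$. This gives boundedness, as in Proposition 4. It also shows that the smoothed $\Phi$ is at least $\Sigma u-\frac32q^2\delta$, and that $\Sigma y+\Sigma z\ge-q^2\delta$. The cost is therefore at least $-8q^2\delta=-1/2$. □

*Remark 1* The standard form in [1] has a linear cost $t$ and the constraint $f(x)\le t$. Suppose that polytopes in $(x,t)$-space cover $F\times\{-2\}$. Suppose also that, on each of them, a convex relaxation of $f(x)\le t$ and a convex relaxation of the remaining constraints have no common point with $t<-1$. In the section $t=-2$ of such a polytope, the points of $F$ and the points with $f\le-2$ have disjoint compact convex hulls. Separating them gives the conclusion of Lemma 1, so the bound of Theorem 1 applies here too.

## 5 The Factorable Reformulation

General-purpose solvers follow McCormick [14] in introducing a variable for each nonlinear term and its arguments, and may then branch on these variables. This falls outside Definition 1 and needs its own argument. For Problem (3), the reformulation is

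$$
\begin{array}{ll}
\text{minimize} & 5\Sigma t-4\Sigma u+(\Sigma y+\Sigma z)/M\\
\text{subject to} & \mu_{ab}=\min\{u_a,v_b\},\quad \nu_{ab}=\min\{y_{ab},z_{ab}\},\quad t_b=\min\{v_b,\sigma_b\},\\
& \sigma_b=\sum_a\nu_{ab},\quad \mu\le y,\quad \mu\le z,\\
& u\ge0,\quad v\ge0,\quad\Sigma y+\Sigma z\le M,\quad\Sigma u=\Sigma v .
\end{array}\tag{9}
$$

A *box* is a product of intervals, not necessarily closed, in all the variables of (9). Its *termwise relaxation* keeps the box and the linear constraints. It replaces each equation containing a minimum by the convex hull of that equation's solutions in the box.

**Theorem 2 (Rectangular Branching with Auxiliary Variables)** *Let $q\ge100$. Suppose that boxes cover the feasible set of (9), and that the termwise relaxation of each has no point of cost below $-1$. Then there are more than $2^{\lfloor\sqrt q/10\rfloor}=2^{\Omega(n^{1/4})}$ boxes.*

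*Proof* Put $k=\lfloor\sqrt q/10\rfloor$ and $r=5k$, so that every block has at least four elements. Each selection gives a feasible point of (9), with $u,v$ as in (4) and

$$
y=z=\mu=\nu=\eta(\omega),\qquad\sigma=\mathbf 1_B,\qquad t=v .
$$

If there are at most $2^k$ boxes, one of them contains these points for a set $\Omega$ of selections of density at least $2^{-k}$.

Start with $A_0=B_0=\varnothing$. While some element of a free block is selected by more than half of $\Omega$, add it to $A_0$ or $B_0$ and restrict $\Omega$ to the selections containing it. Each step more than doubles the density, as in Step 4 above. At the end, $|A_0|+|B_0|\le k=r/5$, and every other row or column is selected by at most half of $\Omega$.

Let $(\bar u,\bar v)$ be the average of $(u(\omega),v(\omega))$ over $\Omega$. Complete it to a point of the lifted space by setting

$$
y=z=\mu=\nu=\Lambda(\bar u,\bar v),\qquad\sigma_b=\sum_a\nu_{ab},\qquad t_b=\min\{\bar v_b,\sigma_b\}.
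$$

By (5), each coordinate of this point is of one of two kinds:

- It equals the average of that coordinate over $\Omega$. This holds for $u$ and $v$, for the entries $(a,b)$ with $a\in A_0$ or $b\in B_0$, and for $\sigma_b$ and $t_b$ with $b\in B_0$.
- It lies between 0 and that average, and the value 0 is attained on $\Omega$. This holds for all the remaining coordinates.

The point thus lies in the box. It satisfies the linear constraints, and it satisfies the equations for $\nu$ and $t$ exactly.

It remains to check the relaxed equations for $\mu$. If $a\in A_0$ or $b\in B_0$, then $(\bar u_a,\bar v_b,\mu_{ab})$ is an average of solutions in the box. Otherwise, let $\pi,\pi'\le1/2$ be the frequencies of $a$ and $b$ in $\Omega$. Then

$$
(\bar u_a,\bar v_b,0)=\pi\,(r^{-2},0,0)+\pi'\,(0,r^{-1},0)+(1-\pi-\pi')\,(0,0,0).
$$

Each point on the right with positive weight solves the equation. It also lies within the bounds of the box, since each of its coordinates is attained on $\Omega$.

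The constructed point therefore belongs to the termwise relaxation. Its cost equals $f(\bar u,\bar v,y,z)$, which is at most $-2$ by Lemma 2. This is a contradiction. □

## 6 Concluding Remarks

The claim in [1] that active sets offer a fundamentally different route to global optimality holds in a precise sense. From excess two onward, enumeration can prove in polynomial time a bound that has no spatial certificate of polynomial size. The two approaches are incomparable: a linear program over a cube has $2^n$ feasible active sets and a certificate with one cell.

The results have two limitations. First, Theorem 1 allows arbitrary cells in the original variables, and Theorem 2 allows auxiliary variables with rectangular cells and termwise relaxations. Neither covers auxiliary variables combined with arbitrary cuts. Problem (3) is in fact easy for that combination, since the inequalities $\sigma_b\ge v_b$ are valid for (9) and close the gap. Whether a problem of bounded excess can be hard for the combination remains open.

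Second, the exponents are not claimed to be optimal, and the constants make the results asymptotic. Fixing the order of the $2q$ entries of $u$ and $v$ makes the constraints of (3) linear, which gives a certificate of size $2^{O(\sqrt n\log n)}$. It is not known whether some other family of bounded excess requires size $2^{\Omega(n)}$.
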